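# No Polytime Canonical Form for d-DNNF within DNNF Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a canonical subset of DNNF can reach the succinctness of d-DNNF and still be computed efficiently. We prove three results.

a) Unless P = NP, no polytime algorithm maps d-DNNFs to equivalent DNNFs so that equivalent inputs receive the same output. This holds even for uncompressed SDDs over a common, given vtree.

b) Unless P = NP, no canonical subset of DNNF, with polytime constructible literals and constants, is both as succinct as d-DNNF and as rapid as ROBDD for conjoining and disjoining.

c) Under the non-uniform Exponential Time Hypothesis, there is a $\beta>0$ such that d-DNNFs of size $N$ cannot be canonized within DNNF in time $2^{O(N^\beta)}$.

The same reduction shows that the smallest d-DNNF size and the smallest DNNF size of a given ROBDD of size $N$ are NP-hard to approximate within $N^{1-\varepsilon}$, for every $\varepsilon>0$. This exponent is optimal.

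## 1 Introduction

A language for Knowledge Compilation (KC) is canonical if it has exactly one member for each Boolean function. Canonicity turns equivalence into identity, makes caching exact, and makes the result of a compilation independent of the way it was obtained. The standard example is the Reduced Ordered Binary Decision Diagram (ROBDD) over a fixed order (Bryant 1986). The standard target when only size and model counting matter is deterministic Decomposable Negation Normal Form (d-DNNF) (Darwiche and Marquis 2002). It is exponentially more succinct than ROBDD, but it is not canonical.

Several canonical subsets of d-DNNF have been designed to narrow this gap. They include compressed Sentential Decision Diagrams (SDDs) (Darwiche 2011), the languages $\mathrm{ROBDD}[\wedge_{\hat i}]$ of Lai, Liu and Yin (2014), and tree decision diagrams (Capelli et al. 2026). Lai, Liu and Yin introduced *rapidity* to compare operations on canonical languages of different succinctness. They showed that succinctness and rapidity grow together along their hierarchy. In their experiments, its top level was about as compact as d-DNNF. This raises the question of whether such a progression can go all the way: is some canonical language as succinct as d-DNNF and as rapid as ROBDD?

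Size alone is no obstacle, since choosing one smallest d-DNNF for each function defines a canonical language. Equivalence testing is no obstacle either, since d-DNNF has a randomized polytime test (Darwiche and Huang 2002). Nevertheless, we show that no such language exists inside DNNF unless P = NP, provided that its literals and constants can be built in polytime (Proposition 7). Likewise, d-DNNF has a polytime canonical form within DNNF if and only if P = NP (Proposition 6). Under the non-uniform Exponential Time Hypothesis (ETH), even time $2^{O(N^\beta)}$ is insufficient for some $\beta>0$ (Proposition 8).

The first two results rest on a gap theorem (Proposition 5). From a CNF formula we build an ROBDD. If the formula is satisfiable, the ROBDD is equivalent to a disjoint union of much smaller OBDDs over the same order. Otherwise, no equivalent DNNF is much smaller than the ROBDD itself. The lower bound assumes no order, vtree or determinism. Its main step alters a DNNF certificate at many gates while paying for only one gate at a time, which gives the optimal inapproximability factor $N^{1-\varepsilon}$.

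## 2 Basic Concepts

A *DNNF* is a circuit of $\wedge$-gates and $\vee$-gates over literals and constants in which the children of each $\wedge$-gate mention disjoint sets of variables. It is a *d-DNNF* if the children of each $\vee$-gate are pairwise inconsistent. We write $Vars(v)$ for the variables below a gate $v$, and $|D|$ for the number of vertices and edges of $D$. ROBDDs use the fixed order $x_1\prec x_2\prec\cdots$. A language L is *at least as succinct as* L′ if every member of L′ has an equivalent member of L of polynomially bounded size.

**Definition 1 (OBDD partition).** An *OBDD partition* is a list of OBDDs, called *parts*, whose model sets partition the set of all assignments. Each part is labelled true or false. The list represents the disjunction of the parts labelled true. It is *ordered* if all parts use the order $\prec$.

Every OBDD partition translates in linear time into a d-DNNF. An ordered one also translates into an uncompressed SDD, and hence into a structured d-DNNF. The satisfiable parts serve as primes and their labels as subs. The vtree has the right-linear vtree of $\prec$ on the left and one unused variable on the right. An ROBDD and its negation form an ordered partition with two parts.

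**Definition 2 (canonizer).** A *canonizer* from L to L′ is an algorithm that maps each member of L to an equivalent member of L′, and maps equivalent inputs to identical outputs.

A CNF formula is *sparse* if each clause has one to three literals, on distinct variables, and each variable occurs in at most three clauses. Any formula can be made sparse in polytime, by the Tseitin encoding followed by splitting each variable into a cycle of implications. Models can be transferred in polytime in both directions.

Hereafter $\varphi$ is a sparse formula with $n\ge2$ variables and at least one clause. We fix an integer $d\ge1$ and put $q=2^d$. Constants and polynomials may depend on $d$ unless we say otherwise.

## 3 The Function $f_\varphi$ and Its Gadgets

We define the function in three steps. First, we express satisfiability as a hitting problem with a large gap.

**Definition 3 (clause trees and variable trees).** A *word* is a sequence of literals of $\varphi$. At depth 0, the only clause tree and the only variable tree is the set containing the empty word. At depth $h>0$:

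- A *clause tree* is a set $\bigcup_{\ell\in C}\ell S_\ell$, where $C$ is a clause and each $S_\ell$ is a clause tree of depth $h-1$.
- A *variable tree* is a set $xB\cup(\neg x)B'$, where $x$ is a variable and $B,B'$ are variable trees of depth $h-1$.

Here $\ell S$ is obtained by prefixing $\ell$ to each word of $S$.

Trees have depth $d$ by default. There are polynomially many of them, and a variable tree has exactly $q$ words. A set of words is *thin* if no two of its words first differ at complementary literals. A thin set contains at most one word of each variable tree.

Each clause shares variables with at most six others. We can therefore colour the clauses greedily with seven colours so that clauses of one colour share no variable. The *type* of a clause tree consists of the colour of $C$ and the types of the $S_\ell$, listed in the order of the literals in $C$. At depth 0 there is one type. The number $\Delta$ of possible types is a constant. Let $U_\tau$ be the union of all clause trees of type $\tau$.

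**Proposition 1.**

(a) Each $U_\tau$ is thin.

(b) Given a model of $\varphi$, the set $W$ of length-$d$ words consisting of true literals is thin and meets every clause tree.

(c) From a set $H$ that meets every clause tree and contains no variable tree, a model of $\varphi$ can be computed in polytime.

*Proof.* (a) The first letters in $U_\tau$ come from clauses of one colour, so no two are complementary. A first letter determines its clause and its position in that clause, and hence the type of the subtree that follows it. Induction on the depth finishes the proof.

(b) True literals are not complementary, and every clause contains a true literal.

(c) We use induction on the depth. At depth 0 no such $H$ exists. At positive depth, let $H_\ell=\{u:\ell u\in H\}$. Call $\ell$ *good* if $H_\ell$ meets every clause tree of the next smaller depth. Every clause has a good literal, since otherwise we could assemble a clause tree that misses $H$. If the good literals are consistent, they extend to a model. Otherwise some $x$ and $\neg x$ are both good. One of $H_x,H_{\neg x}$ contains no variable tree, and we continue with that set. ∎

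Second, we turn clause trees into mutually exclusive conditions. We use the following strategy for the hat guessing game on complete bipartite graphs (Butler et al. 2008).

**Observation 1.** There are constants $p,p'$ and maps $e:[\Delta]^p\to[\Delta]^{p'}$ and $e':[\Delta]^{p'}\to[\Delta]^p$ with the following property. For all $a$ and $b$, either $e(a)$ agrees with $b$ in some coordinate, or $e'(b)$ agrees with $a$ in some coordinate.

*Proof.* Let $p=\Delta$. Index the $p'$ coordinates by all functions $F:[\Delta]^p\to[\Delta]$, and put $e(a)_F=F(a)$. Fix $b$. Any $\Delta$ distinct vectors are mapped onto $[\Delta]$ by some $F$. Hence fewer than $\Delta$ vectors $a$ have $e(a)$ different from $b$ everywhere. Let $e'(b)$ agree with the $j$th such vector in coordinate $j$. ∎

Take $q$ *players*. For each pair $i<j$, create $p+p'$ fresh *copies* of the set of length-$d$ words. The first $p$ copies are *owned* by $i$ and *guessed* by $j$. The others are owned by $j$ and guessed by $i$.

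A *plan* of a player assigns a type to each copy that the player owns. Through $e$ and $e'$, it determines a guessed type for each copy that the player guesses. By Observation 1, any two plans of different players *clash*: in some copy, the type guessed by one equals the type assigned by the other.

**Definition 4 (terms, atoms and groups).** A *term* of a player is a choice of one clause tree in each copy that the player owns. The types of these trees form the plan of the term. We order the terms of each player arbitrarily.

The *atoms* are the words of all copies, together with one *switch* for each term. For a term $t$:

- $on(t)$ consists of its switch and the words of its clause trees.
- $\mathit{off}(t)$ consists of the switches of earlier terms of the same player, and the set $U_\tau$ in each copy for which the plan of $t$ guesses $\tau$.

A *group* is either a variable tree in one copy, or a set consisting of one switch of each player.

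Each group has $q$ atoms. The numbers of terms, atoms and groups are polynomial in $n$, and $|on(t)|$ is bounded by a constant $r$.

**Proposition 2.**

(a) Every group contains at most one atom of $on(t)\cup\mathit{off}(t)$. In particular, a group that meets $on(t)$ is disjoint from $\mathit{off}(t)$.

(b) From a set $H$ of atoms that meets every $on(t)$ and contains no group, a model of $\varphi$ can be computed in polytime.

*Proof.* (a) No player both owns and guesses a copy. So $on(t)$ and $\mathit{off}(t)$ are disjoint, and their union is thin in each copy. All switches in the union belong to one player.

(b) Since $H$ contains no group of switches, some player has no switch in $H$. In some copy owned by this player, $H$ meets every clause tree, for otherwise $H$ would miss $on(t)$ for some term $t$ of the player. Apply Proposition 1(c) to that copy. ∎

Last, we implement the atoms by linear equations.

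**Definition 5 (gadget).** A *gadget* consists of a variable set $V$, a subset of at least two *principal* variables, and a list of $\mathbb F_2$-linear maps on $\mathbb F_2^V$, called *tests*. A *codeword* is an assignment on which all tests vanish.

For $A\subseteq V$, let $y_A$ be $y$ with the coordinates outside $A$ set to zero. The set $A$ is *balanced* if it contains between one third and two thirds of the principal variables. The gadget has *spread* $\Lambda$ if, for every balanced $A$, at most a $1/\Lambda$ fraction of the codewords $y$ are such that $y_A$ is a codeword.

**Definition 6 (the function $f_\varphi$).** Fix a gadget with $q$ tests. Give each group its own instance of the gadget, on fresh variables, and match the tests of that instance with the atoms of the group. Under an assignment, an atom is *active* if at least one test matched with it is nonzero. A term $t$ *holds* if all atoms of $on(t)$ are active and no atom of $\mathit{off}(t)$ is. The function $f_\varphi$ is true iff no term holds.

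A set of tests is *evaluated with $\lambda$ states* if a layered decision diagram of width $\lambda$ reads $V$ once, in some fixed order, and determines which of these tests are nonzero. We need two gadgets.

**Proposition 3.**

(a) Let $Q>9k$ be a power of two. There is a gadget $A(k,Q)$ with $k$ tests, $Q^2$ variables and spread $Q^k/4$. Any $j$ of its tests can be evaluated with $Q^j$ states, in any order.

(b) For every $k\ge1$ there is a gadget $B(k)$ with four tests, $O(k^3)$ variables, $2^{O(k^2)}$ codewords and spread $2^k$. Any two of its tests can be evaluated with $O(k)$ states, in an order that depends on the pair.

*Proof.* (a) We use a small-bias construction of the kind given by Alon et al. (1992). The variables are $y_{u,v}$ for $u,v\in\mathbb F_Q$, and all are principal. The tests are
$$h_a(y)=\sum_{u,v}y_{u,v}\,v\,u^{a-1}\in\mathbb F_Q\qquad(1\le a\le k).$$
They are evaluated by storing partial sums.

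Associate with $y_{u,v}$ the column $(v,vu,\ldots,vu^{k-1})$. A nonzero $\mathbb F_2$-linear functional on $\mathbb F_Q^k$ maps this column to $\mathrm{Tr}(v\,g(u))$, for some nonzero polynomial $g$ of degree below $k$. The mean of $(-1)^{\mathrm{Tr}(v g(u))}$ equals $\Pr_u[g(u)=0]$, which is less than $k/Q$. Hence an $\mathbb F_2$-subspace of codimension two contains at most a fraction $(1+3k/Q)/4<1/3$ of the columns.

For balanced $A$, the columns of $A$ and those of $V\setminus A$ therefore span subspaces of codimension at most one. The linear map $y\mapsto(h_a(y_A))_a$ sends the codewords onto the intersection of these two subspaces. This intersection has at least $Q^k/4$ elements. The kernel consists of the codewords $y$ for which $y_A$ is a codeword, so the spread is as claimed.

(b) Choose a power of two $Q$ with $9k<Q\le18k$. Take vectors $y^{j,a}$ of $Q^2$ variables each, for $j\in[3]$ and $a\in[k]$. The principal variables are those of $y^{1,1}$. The four tests are the tuples
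$$(y^{1,a}-y^{1,1})_a,\qquad(y^{2,a}-y^{1,a})_a,\qquad(y^{3,a}-y^{2,a})_a,\qquad(h_a(y^{3,a}))_a .$$
A codeword consists of $3k$ identical codewords of $A(k,Q)$. If $y_A$ is a codeword, then its principal part is a codeword of $A(k,Q)$. So the gadget inherits the spread $Q^k/4\ge2^k$.

The first three tests need $O(1)$ states when the variables are sorted by $(u,v)$, then $a$, then $j$. The last three need $O(Q)$ states when they are sorted by $a$, then $(u,v)$, then $j$. The remaining pair consists of the first and fourth tests. These use disjoint variables and can be evaluated one after the other. ∎

## 4 Space-Efficiency Analysis

The next proposition says that a model of $\varphi$ yields a small representation of $f_\varphi$, and that any small DNNF for $f_\varphi$ yields a model.

**Proposition 4.** There is a constant $c$ for which the following holds. Let $f_\varphi$ be built from $A(q,Q)$, or from $B(k)$ when $q=4$. Let $V$ and $\Lambda$ be the variable set and the spread of the gadget.

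(a) If all tests can be evaluated together with $\lambda$ states, then an OBDD for $f_\varphi$ of size at most $n^c\lambda|V|$ can be built from $\varphi$.

(b) If every two tests can be evaluated with $\lambda$ states, then an OBDD partition for $f_\varphi$ can be built from any model of $\varphi$. It has at most $c$ parts and size at most $n^c\lambda|V|$.

(c) If a DNNF $D$ for $f_\varphi$ satisfies $|D|\le\Lambda/(n^c|V|)$, then $\varphi$ is satisfiable. Moreover, a randomized algorithm finds a model with probability at least $1/2$, in time polynomial in $n$, $|V|$, $|D|$ and the number of codewords of the gadget.

With the evaluations of Proposition 3, the constructions in (a) and (b) take time polynomial in their size bounds. For $A(q,Q)$, all the diagrams use the order $\prec$.

### 4.1 Upper Bounds

All our diagrams visit the gadget instances in one fixed sequence, with the groups of switches first. For $A(q,Q)$ we number the variables in the order of this visit.

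For (a), we evaluate all tests of each instance. While visiting the groups of switches, we store the earliest active switch of each player. Only the corresponding terms can hold. For each of these at most $q$ terms, we then record which atoms of $on(t)$ have been found active, and whether any atom of $\mathit{off}(t)$ has. This needs polynomially many states between instances, which proves (a).

For (b), let $W$ be the set from Proposition 1(b). The *signature* $\sigma$ of an assignment has one bit for each copy $\kappa$ and type $\tau$. We put $\sigma(\kappa,\tau)=1$ iff some word of $W\cap U_\tau$ is active in $\kappa$. A plan *fits* $\sigma$ if this bit is 1 for each type the plan assigns, and 0 for each type it guesses.

If a term holds, then its plan fits the signature, because $W$ meets each of its clause trees. Plans of different players clash, so at most one player has a plan that fits $\sigma$. Let $i(\sigma)$ be this player, or player 1 if there is none. The only term that can hold is then the earliest term of $i(\sigma)$ with an active switch. Let $\pi$ be the plan of this term, or $\bot$ if the player has no active switch.

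We partition the assignments according to $\sigma$, $\pi$ and the value of $f_\varphi$. This gives a constant number of parts. The OBDD for one part watches only the following atoms:

- the switches of player $i(\sigma)$;
- the set $W$ in every copy;
- the set $U_\tau$ in each copy for which $\pi$ assigns or guesses $\tau$.

By thinness, it watches at most two atoms in each group, so it evaluates at most two tests in each instance. It first finds the earliest active switch and checks it against $\pi$. With a constant number of further bits, it then checks the signature and decides whether the term of that switch holds. This proves (b). ∎

### 4.2 Lower Bound

We first normalize $D$. We fix any foreign variables, eliminate constants, and make all gates binary. We then smooth the circuit, so that the two children of each $\vee$-gate mention the same variables and the root mentions all variables of $f_\varphi$. Let $P=n^{O(1)}$ bound the numbers of terms and groups. The normalized circuit has $s=O(P|V||D|)$ gates.

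A *certificate* of a gate is obtained by descending from it, keeping both children of each $\wedge$-gate and one child of each $\vee$-gate. It is a tree whose leaves give a satisfying assignment to exactly the variables of that gate. If a subtree is replaced by another certificate of the same gate, the result is again a certificate.

Let $Z$ be the set of assignments on which all tests vanish. Probabilities below refer to a uniform $y\in Z$, which consists of independent uniform codewords. No atom is active under $y$, so $y$ satisfies $D$. Let $T(y)$ be the certificate of the root that takes the first true child at every $\vee$-gate.

For a group $g$, let $V_g$ be the variables of its gadget instance. Descend in $T(y)$, always moving to a child with the most principal variables of $V_g$ and breaking ties in a fixed way. Stop at the first gate that has at most two thirds of them, and call it $\nu_g(y)$. The set $A=Vars(\nu_g(y))\cap V_g$ is balanced. We use three notions.

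- For $a\in g$, the *partial value* of $a$ in $g$ is the value of its test on $y_A$.
- The *$g$-class* of $y$ consists of all $y'\in Z$ that agree with $y$ outside $V_g$ and have $\nu_g(y')=\nu_g(y)$. The $g$-classes partition $Z$.
- The atom $a$ is *loose in $g$* at $y$ if less than a $1/R$ fraction of the $g$-class of $y$ has the same partial value of $a$ as $y$. Here $R=4r\,2^{r^2}P^{r+1}$, which is polynomial in $n$.

Let $H(y)$ be the set of atoms that are not loose in any group. We show that $H(y)$ satisfies both conditions of Proposition 2(b) with probability at least $1/2$.

**First, $H(y)$ contains a group with probability at most $1/4$.**

Fix a group $g$, the assignment outside $V_g$, and a possible gate $\nu_g$. This fixes a class and a balanced set $A$. Each atom of $g$ has at most $R$ partial values of frequency at least $1/R$ in the class. So if no atom is loose in $g$, the tuple of all $q$ partial values lies in a fixed set of at most $R^q$ tuples.

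For fixed $A$, this tuple is a linear function of the codeword on $V_g$. By the definition of spread, it takes each value on at most a $1/\Lambda$ fraction of the codewords. Summing over gates and groups bounds the probability by $PsR^q/\Lambda$. This is at most $1/4$ when $c$ is large enough.

**Second, $H(y)$ misses some $on(t)$ with probability at most $1/4$.**

Suppose that $H(y)$ misses $on(t)$. For each $a\in on(t)$, choose a group $g_a$ in which $a$ is loose. These groups are distinct by Proposition 2(a). Abbreviate $\nu_{g_a}$ to $\nu_a$ and $V_{g_a}$ to $V_a$.

Write $b<a$ if $\nu_b(y)$ is a proper descendant of $\nu_a(y)$ in $T(y)$. When the two gates coincide, order $a$ and $b$ by a fixed numbering of the atoms. This orders $on(t)$ as a forest, and incomparable atoms have disjoint subtrees in $T(y)$.

We call the term $t$, the groups $g_a$ and the order $<$ a *pattern* of $y$. A pattern does not name any gate, so there are at most $2^{r^2}P^{r+1}$ patterns. It suffices to show that the set $Y$ of assignments with a given pattern has probability at most $r/R$. Assume that its probability is larger.

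We prune $Y$ as follows. Suppose that for some $a\in on(t)$, some $g_a$-class still has members in $Y$, and they all have the same partial value of $a$. Then we delete these members, and we repeat for as long as possible.

Since $a$ is loose at every deleted member, one step removes less than a $1/R$ fraction of that class. Each pair of an atom and a class is used at most once. So the total probability deleted is at most $r/R$, and a nonempty set $Y^*$ remains. For every $y\in Y^*$ and $a\in on(t)$, some $y'\in Y^*$ lies in the same $g_a$-class as $y$ and has a different partial value of $a$.

Write $y[z]$ for $y$ overwritten by a partial assignment $z$.

*Claim.* For every $a\in on(t)$ and $y\in Y^*$, the gate $\nu_a(y)$ has a certificate whose assignment $z$ satisfies:

1. $y[z]$ agrees with $y$ outside $\bigcup_{b\le a}V_b$.
2. For every $b\le a$, the test of $b$ in $g_b$ is nonzero on $y[z]$.

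We prove the claim by induction along $<$. Choose $y'$ for $y$ and $a$ as above, and let $\nu=\nu_a(y)=\nu_a(y')$. Let $b_1,\ldots,b_m$, with $m\ge0$, be the maximal atoms strictly below $a$.

Since $y'$ has the same pattern, the gates $\nu_{b_j}(y')$ root disjoint subtrees inside the subtree of $T(y')$ at $\nu$. Replace each of them by the certificate that the induction hypothesis gives for $b_j$ and $y'$, with assignment $z_j$. The result is a certificate of $\nu$. Let $z$ be its assignment. We examine $y[z]$ on each gadget instance.

- On $V_a$, every $z_j$ agrees with $y'$. So $y[z]$ equals $y'$ inside $Vars(\nu)$ and equals $y$ outside it. The test of $a$ vanishes on $y$. By linearity, its value on $y[z]$ is the difference of the two partial values, which is nonzero.
- On $V_b$ with $b\le b_j$, the assignments $y$ and $y'$ agree, and every $z_i$ with $i\ne j$ agrees with them. So $y[z]$ equals $y'[z_j]$ there, and the test of $b$ is nonzero.
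- On every other instance, $y$, $y'$ and all the $z_j$ agree.

This proves the claim.

Now take any $y\in Y^*$. For each maximal atom $a$, replace the subtree of $T(y)$ at $\nu_a(y)$ by the certificate from the claim. These subtrees are disjoint, and the replacements alter disjoint sets of gadget instances. We obtain a model of $D$ under which all atoms of $on(t)$ are active.

Every nonzero test under this model belongs to one of the groups $g_a$. By Proposition 2(a), no atom of $\mathit{off}(t)$ is active. Hence $t$ holds and $f_\varphi$ is false, a contradiction. This proves the second bound.

With probability at least $1/2$, Proposition 2(b) therefore turns $H(y)$ into a model of $\varphi$. To compute $H(y)$, it suffices to enumerate the codewords on each $V_g$ in turn, keeping the rest of $y$ fixed, and to compute the corresponding certificates. This proves (c). ∎

### 4.3 The Gap

**Proposition 5.** For every fixed $q=2^d$, a polytime algorithm maps each sparse $\varphi$ to an integer $Q\ge2$ and an ROBDD $G$ with $|G|\le Q^{q+3}$ such that:

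- if $\varphi$ is satisfiable, then $G$ is equivalent to an ordered OBDD partition of size at most $Q^5$;
- otherwise, every DNNF equivalent to $G$ has size greater than $Q^{q-3}$.

Consequently, for every $\varepsilon>0$, the smallest d-DNNF size and the smallest DNNF size of a given ROBDD of size $N$ are NP-hard to approximate within $N^{1-\varepsilon}$.

*Proof.* Use the gadget $A(q,Q)$, where $Q>\max(9q,4n^c)$ is a power of two that is polynomial in $n$. Proposition 4 gives the three bounds $n^cQ^{q+2}$, $n^cQ^4$ and $Q^{q-2}/(4n^c)$. The optimal sizes in the two cases differ by a factor $\Omega(Q^{q-8})$. If $q$ is large enough in terms of $\varepsilon$, this exceeds $Q^{(q+3)(1-\varepsilon)}$ for all large $n$. ∎

The input itself is an $O(N)$-approximation, so the exponent cannot be improved.

## 5 Time-Efficiency Analysis

A canonical form cannot depend on which representation it was computed from. If it is computable in polytime, it must therefore compress a large representation whenever a small one exists. We apply this first to tractability and then to rapidity. A separate argument gives an exponential bound.

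### 5.1 Tractability Evaluation

**Proposition 6.** Let L be d-DNNF, structured d-DNNF, uncompressed SDD, or the language of ordered OBDD partitions. A polytime canonizer from L to DNNF exists iff P = NP. For the two vtree-based languages, this holds even if the vtree is given and outputs need only agree for inputs over the same vtree.

*Proof.* Suppose that a polytime canonizer exists. Run it on the ROBDD $G$ of Proposition 5, translated into L as in Section 2.

If $\varphi$ is satisfiable, the output equals the output on a representation of size $O(Q^5)$, over the same vtree where there is one. So it has size at most $Q^b$ for large $n$, where $b$ does not depend on $d$. If $\varphi$ is unsatisfiable, the output has size greater than $Q^{q-3}$. Once $d$ is fixed so that $q>b+3$, the size of the output decides satisfiability.

Conversely, if P = NP then the polynomial hierarchy collapses to P. We can then compute the lexicographically first among the shortest encodings of d-DNNFs equivalent to the input. ∎

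The reduction also shows that negation is hard even when its result is small.

**Observation 2.** Unless P = NP, no algorithm turns a d-DNNF into a DNNF for its negation in time polynomial in the input size plus the smallest d-DNNF size of the negation.

*Proof.* No two terms hold together. Terms of one player are separated by their switches, and terms of different players have clashing plans. By Proposition 2(a), checking a term needs at most one test per instance. So with $A(q,Q)$ we can build a d-DNNF for $\neg f_\varphi$ of size $n^{O(1)}Q^3$, which is at most $Q^4$ when $Q$ is a large enough polynomial in $n$.

If $\varphi$ is satisfiable, the assumed algorithm halts on this input within $Q^b$ steps, where $b$ does not depend on $d$. If $\varphi$ is unsatisfiable and $q>b+3$, it cannot even write its output in that time. ∎

### 5.2 Rapidity Evaluation

We recall the criterion of Lai, Liu and Yin (2014). Let L and L′ be canonical languages. An operation on L is *at least as rapid as* on L′ if every algorithm for it on L′ is matched by an algorithm on L in the following sense. On equivalent inputs, the time used on L is polynomial in the time used on L′ plus the size of the L′-input.

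**Proposition 7.** Let L be a canonical subset of DNNF whose literals and constants can be built in polytime. Suppose that L is at least as succinct as one of the four languages in Proposition 6. If binary conjunction and binary disjunction on L are both at least as rapid as on ROBDD, then P = NP.

*Proof.* Both operations take polytime on ROBDD. So on L they take time polynomial in the sizes of the ROBDDs equivalent to their operands.

We translate the ROBDD $G$ of Proposition 5 into L from the leaves upward. At a vertex $v$ labelled $x$, we compute $(\neg x\wedge lo(v))\vee(x\wedge hi(v))$. Every operand has an ROBDD of size $|G|+O(1)$, so the whole translation takes polytime.

The result is the unique member of L equivalent to $G$. If $\varphi$ is satisfiable, succinctness bounds its size by $Q^b$, where $b$ does not depend on $d$. Otherwise its size exceeds $Q^{q-3}$. We conclude as in Proposition 6. ∎

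The conclusion also follows if L supports both operations in polytime, because L is at least as succinct as ROBDD. Moreover, rapidity is transitive and each $\mathrm{ROBDD}[\wedge_{\hat i}]$ is at least as rapid as ROBDD (Lai, Liu and Yin 2014). So any level of that hierarchy can replace ROBDD in the statement.

### 5.3 An Exponential Bound

The preceding arguments give the canonizer a large input, so they do not exclude all subexponential running times. We now give it only small inputs, and use it to select a model. The non-uniform ETH states that satisfiability of 3-CNF formulas with $m$ clauses has no circuits of size $2^{o(m)}$.

**Proposition 8.** There are absolute constants $\beta>0$ and $c$ with the following property. Suppose that a canonizer from d-DNNF to DNNF runs in time $2^{O(N^\beta)}$ on inputs of length $N$. Then satisfiability of 3-CNF formulas with $m$ clauses has circuits of size $2^{O(\sqrt m)}$, and the non-uniform ETH fails. It suffices that the canonizer works on OBDD partitions with at most $c$ parts.

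*Proof.* Consider the $2^{O(m\log m)}$ formulas in 3-CNF with at most $m$ clauses over $x_1,\ldots,x_{3m}$. For each unordered pair $\{\psi,\psi'\}$, let $\varphi$ be a sparse encoding of $\psi\vee\psi'$, with the pair written in lexicographic order. Build $f_\varphi$ with $d=2$ and the gadget $B(k)$, where $k=\lceil m^{1/4}\rceil$.

From a model of either formula, Proposition 4(b) builds an OBDD partition for $f_\varphi$ of length at most $m^b$, for an absolute constant $b$. Put $\beta=1/(8b)$. The canonizer returns a DNNF $D$ in time $2^{O(m^{1/8})}$. This DNNF depends only on the pair, and not on the model used.

For large $m$ we have $|D|\le2^k/(n^c|V|)$. So Proposition 4(c) extracts from $D$ a model of $\psi$ or of $\psi'$, with probability at least $1/2$. This takes time $2^{O(k^2)}=2^{O(\sqrt m)}$.

Repeat the extraction $O(m\log m)$ times and keep the first success. By a union bound, one choice of random bits succeeds for all pairs that have a satisfiable member. Fix these bits. The extracted assignment now depends only on the pair. Call the first member of the pair that it satisfies the *winner*.

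The winners define a tournament on the satisfiable formulas. In any tournament, some vertex loses to at least half of the others. Select such a vertex, delete it together with the vertices it loses to, and repeat. This gives a set $S$ of $O(m\log m)$ satisfiable formulas such that every satisfiable formula outside $S$ wins against some member of $S$.

The circuit stores the random bits, the set $S$, and one model of each member of $S$. It accepts its input $\psi$ if $\psi\in S$. Otherwise it runs the above procedure on $\{\psi,\psi'\}$ for every $\psi'\in S$, starting from the stored model of $\psi'$. It accepts iff one of the extracted assignments satisfies $\psi$. This circuit is correct and has size $2^{O(\sqrt m)}$. ∎

Equivalence of OBDD partitions with a constant number of parts is decidable in deterministic polytime. It is a special case of identity testing for sums of constantly many read-once oblivious algebraic branching programs (Gurjar et al. 2017). For these inputs, then, equivalence is in P, while canonization within DNNF needs time $2^{N^{\Omega(1)}}$ under the non-uniform ETH.

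## 6 Related Work

This study is connected to four lines of work.

First, Van den Broeck and Darwiche (2015) showed that compression, the usual canonical form of SDD, can increase size exponentially. Proposition 6 is conditional, but it covers every alternative canonical form within DNNF. De Colnet and Szeider (2026) recently gave a polytime canonical form for tree tensor networks over a fixed vtree. It applies to structured d-DNNF, but it uses rational coefficients of either sign. Our result shows that leaving DNNF is necessary for this purpose unless P = NP.

Second, Sieling (2002a; 2002b) proved that, unless P = NP, OBDD minimization has no constant-factor approximation and free BDD minimization has no approximation scheme. We know of no earlier polynomial-factor inapproximability result for unrestricted d-DNNF or DNNF size when the input is an ROBDD. The recursion in Proposition 1 is in the spirit of the gap amplification of Pitt and Warmuth (1993) and of Kasperski and Zieliński (2009). The overall form of Proposition 4 follows the non-automatability theorem of Atserias and Müller (2020), in which a model yields a short proof.

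Third, Arenas et al. (2026) proved that negating a d-DNNF can require exponential DNNF size, and that negating a structured one can require quasipolynomial DNNF size. Theirs are the closest lower bounds to ours. They concern functions that have no small DNNF, whereas we need functions whose small d-DNNFs exist but are hard to find.

Several of our ingredients come from the same area. Exchanging subcertificates underlies the rectangle method of Bova et al. (2016), and linear codes are a standard source of lower bounds for it (Ďuriš et al. 2004; Mengel 2016). Our switches play the role of the cheat sheets of Aaronson, Ben-David and Kothari (2016), as used for unambiguous DNFs by Balodis et al. (2021). The pruning step resembles the thickness lemma of Raz and McKenzie (1999).

Last, Blass and Gurevich (1984) and Fortnow and Grochow (2011) compared equivalence testing with canonization for general equivalence relations. The tournament argument in Proposition 8 is due to Ko (1983). It was applied to the selection of unique solutions by Hemaspaandra et al. (1996) and Dell et al. (2013).

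## 7 Conclusions

The main result of this paper is a limit on the design of canonical subsets of DNNF. Unless P = NP, such a language, with polytime constructible literals and constants, cannot keep the rapidity of ROBDD once it reaches the succinctness of uncompressed SDD, let alone that of d-DNNF. Under the non-uniform ETH, canonizing d-DNNF within DNNF takes time $2^{N^{\Omega(1)}}$. The constant in this exponent is very small in our proof, and we have not tried to optimize it. The second result is the optimal inapproximability exponent for d-DNNF and DNNF minimization.

Our results do not exclude efficient canonical languages that only extend compressed SDD and $\mathrm{ROBDD}[\wedge_{\hat i}]$. They also do not address the canonization of Decision-DNNF, since our small representations use disjunctions that are not decisions on a variable. The main remaining question is whether unstructured d-DNNF has a polytime canonical form in some tractable language outside DNNF, for example one with subtraction.
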